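# Sharp Limits of Correlation-Adjusted Survival Screening under Covariate-Dependent Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

*Background.* The correlation-adjusted regression survival (CARS) score ranks markers by the correlation of their de-correlated values with log survival time. Its consistency is known for a fixed number of markers and censoring unrelated to them. Survival regression normally assumes only that censoring and survival are independent given the markers. We ask which markers can be found under this assumption.

*Methods.* We study the log-normal model with $n$ patients and $d$ Gaussian markers, of which at most $s$ have nonzero scores. The censoring mechanism is unknown, but permits complete follow-up with probability at least $\nu$.

*Results.* Let $d\ge n^{2+c}$ and $\log d=n^{o(1)}$. If $s\gg n/(\log n\log d)$, the smallest score that can be screened is asymptotically $\log(1/\nu)/(2\log n)$. The smallest score that can be selected without false discoveries is twice as large. If $s\ll n/(\log n\log d)$, both thresholds are of smaller order. The same constants hold for $d\ge n^{1+c}$ whenever $s\log d\gtrsim n$. A counting procedure attains them even under dependent censoring.

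*Conclusions.* With enough weak markers, conditional independence gives no advantage over arbitrary dependent censoring, even in the leading constant. This can happen while the full regression model is consistently estimable.

*Key words:* CARS score; Dependent censoring; Minimax threshold; Sure screening; Survival modeling.

## 1. Introduction

Prognostic gene signatures are usually built in two stages: thousands of markers are ranked, and a survival model is fitted to the leaders. A marker lost in the first stage cannot be recovered in the second. Fan and Lv (2008) therefore asked that screening retain the important markers with probability tending to one. Versions for censored outcomes include those of Zhao and Li (2012), Gorst-Rasmussen and Scheike (2013) and Song et al. (2014). Their guarantees restrict the censoring mechanism or assume that important markers have large marginal statistics.

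Welchowski, Zuber and Schmid (2018) introduced the CARS score, which extends the de-correlation approach of Zuber and Strimmer (2011) to log-normal survival times. They proved consistency in fixed dimension, by a calculation that treats censoring as independent of both survival and markers. They named other censoring mechanisms as a direction for research.

The standard alternative is conditional independence. It allows, for example, patients with a poor molecular profile to leave a study early. The censoring distribution then cancels from the likelihood, so one might expect a well-designed screening procedure to be unaffected by it.

Earlier work does not settle this. Dependent censoring destroys nonparametric identification (Tsiatis, 1975), and unknown missingness mechanisms cause a curse of dimensionality when the outcome regression is unrestricted (Robins and Ritov, 1997). Our outcome model, however, is parametric. Cai and Guo (2017) and Verzelen and Gassiat (2018) found obstacles caused by an unknown design covariance, whereas our design is known. Positive results in high dimension are available when missingness follows a generalized linear model (Celentano and Wainwright, 2023; Chen et al., 2024). Closest to our work, Ma et al. (2024) showed that Gaussian tails permit estimation when data are missing *not* at random, with error bounds of order $(\log n)^{-1/2}$ for means and regression coefficients. Verchand et al. (2026) and Diakonikolas et al. (2026) study that model in high dimension.

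This paper determines the exact screening and selection thresholds under conditionally independent censoring. The main result is a lower bound valid for every procedure, although the model is correctly specified and every variable that drives censoring is observed. The matching upper bound builds on the use of tails by Ma et al. Section 2 gives the model and the procedure, Section 3 states the results, and Section 4 discusses them. Proofs are in the appendices.

## 2. Methods

### 2.1 Full data world / population level

Let $X\sim N(0,P)$ be the standardized markers and $Z=P^{-1/2}X\sim N(0,I_d)$ their de-correlated values. We take $P$ as known. This is an assumption for the upper bounds, but it only strengthens the lower bounds, which hold for every nonsingular $P$. The log survival time satisfies
$$Y=\mu+\beta^\top Z+\sigma\epsilon,$$
with $\epsilon\sim N(0,1)$ independent of $Z$. The CARS score is
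$$\theta=P^{-1/2}\operatorname{Corr}(X,Y)=\beta\big/\sqrt{\|\beta\|^2+\sigma^2}.$$
We fix $K\ge2$ and assume $|\mu|\le K$, $\|\beta\|\le K$ and $1/K\le\sigma\le K$. At most $s$ entries of $\beta$ are nonzero.

### 2.2 Observed data world / sample level

Let $C\in[-\infty,\infty]$ be the log censoring time, where $-\infty$ means loss at entry. We observe $n$ independent copies of $(Z,\tilde Y,\Delta)$, with $\tilde Y=\min(Y,C)$ and $\Delta=1\{Y\le C\}$. Fix a follow-up horizon $\tau\in\mathbb R$ and $\nu\in(0,1)$, and assume
$$\Pr(C\ge\tau\mid Z,Y)\ge\nu. \tag{1}$$
Let $\mathcal D(s)$ be the class of all such laws. Let $\mathcal C(s)\subset\mathcal D(s)$ consist of those in which $C$ and $Y$ are independent given $Z$.

Throughout, $n\to\infty$, $d\ge n$ and $\log d=n^{o(1)}$. We write
$$L=\log n,\qquad \delta^*=\frac{\log(1/\nu)}{2\log n},\qquad s^*=\frac{n}{\log n\,\log d}.$$
The standard normal density, distribution function and survival function are $\phi$, $\Phi$ and $\bar\Phi$.

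*Screening and selection:* A procedure returns a set $\hat S$ of markers.

- It *screens at level $\delta$* if $|\hat S|=o(d)$ and $\hat S$ contains every $j$ with $|\theta_j|\ge\delta$.
- It *selects at level $\delta$* if $\hat S$ contains every such $j$ and no $j$ with $\theta_j=0$.

These properties must hold with probability tending to one, uniformly over the class considered.

*Independent censoring:* If $C$ is independent of $(Z,Y)$, both tasks are possible at level $O(\sqrt{\log d/n})$ for every $s$. Indeed, with $\tau^\circ=(\tau-\mu)/\operatorname{sd}(Y)$,
$$E\big[Z_j1\{\tilde Y\ge\tau\}\big]=\Pr(C\ge\tau)\,\phi(\tau^\circ)\,\theta_j,$$
so it suffices to threshold the corresponding sub-Gaussian sample means.

*Tail counts:* Put $p=(L\log d/n)^{1/2}$, $a=\bar\Phi^{-1}(p)$ and $M=\lceil np\rceil$. Among the $M$ earliest observed deaths, let $N_j^+$ count those with $Z_j>a$ and $N_j^-$ those with $Z_j<-a$. Let $\hat S_{\rm scr}$ contain the $\lfloor n/L\rfloor$ markers with the largest $|N_j^+-N_j^-|$, and put
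$$\hat S_{\rm sel}=\Big\{j:\max(N_j^+,N_j^-)>\frac{1+L^{-1/4}}{\nu}\min(N_j^+,N_j^-)\Big\}.$$
Neither rule estimates the censoring distribution, and the first does not use $\nu$.

## 3. Results

### 3.1 Scenario with arbitrary dependent censoring

**Theorem 1.** *Fix $\eta>0$. Over $\mathcal D(d)$, the set $\hat S_{\rm scr}$ screens at level $(1+\eta)\delta^*$, and $\hat S_{\rm sel}$ selects at level $2(1+\eta)\delta^*$.*

### 3.2 Scenario with conditional independence and many influential markers

**Theorem 2.** *Suppose that, for a fixed $c>0$, either*

*(A) $d\ge n^{1+c}$ and $\liminf s\log d/n>0$, or*

*(B) $d\ge n^{2+c}$ and $s/s^*\to\infty$.*

*Then the following hold for every fixed $\eta\in(0,1)$.*

*(i) For every procedure retaining at most $N$ markers, there are a law in $\mathcal C(s)$ and a marker $j$ with*
$$\theta_j\ge(1-\eta)\delta^*,\qquad \max_{l\ne j}|\theta_l|=O\big(\sqrt{\log d/n}\big),\qquad \Pr(j\in\hat S)\le N/d+o(1).$$

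*(ii) For every test of $\theta_j=0$ against $\theta_j\ge2(1-\eta)\delta^*$, the two worst-case error probabilities over $\mathcal C(s)$ sum to at least $1-o(1)$.*

In (i), marker $j$ is stronger than every other marker by a factor $n^{1/2-o(1)}$, yet no procedure retains it more often than random selection does. This includes Cox scores, penalized regression and doubly robust methods.

*Outline of the proof:* Many weak markers combine into a risk score $u$ whose direction cannot be learned. Censoring that depends on $u$ and $Z_j$ shifts $u$ among the patients who remain, and this cancels the effect of $Z_j$. The shift must be truncated to respect (1). We repair the resulting discrepancies by a small time-dependent correction that keeps the censoring survival function monotone. In case (A), the presence of $u$ may be detectable, so the correction must also match any prescribed number of its conditional moments.

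### 3.3 Scenario with conditional independence and few influential markers

**Theorem 3.** *If $s/s^*\to0$, some procedure screens and selects over $\mathcal C(s)$ at a level $o(1/\log n)$.*

For $d\ge n^{2+c}$, the thresholds are therefore as follows.

| Censoring | Nonzero scores | Screening | Selection |
|---|---|---|---|
| Independent | any $s$ | $O(\sqrt{\log d/n})$ | $O(\sqrt{\log d/n})$ |
| Conditionally independent | $s\ll s^*$ | $o(\delta^*)$ | $o(\delta^*)$ |
| Conditionally independent | $s\gg s^*$ | $(1+o(1))\delta^*$ | $(2+o(1))\delta^*$ |
| Arbitrary, subject to (1) | $s\gg s^*$ | $(1+o(1))\delta^*$ | $(2+o(1))\delta^*$ |

## 4. Summary and discussion

Under independent censoring, about $\delta^{-2}\log d$ patients suffice to find a marker with score $\delta$. In the settings of Theorem 2, the requirement is $n=\nu^{-(1+o(1))/(2\delta)}$, exactly as under dependent censoring.

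A consistent fit of the full model does not prevent this loss. For $s^*\ll s\ll n/\log d$, the vector $\beta$ is consistently estimable (Appendix C), but case (B) still applies. A diagnostic check cannot rule it out either: in that case, the unfavorable data are indistinguishable from data with fully independent censoring.

The constants rely on Gaussian tails, and the tail counts are intended to establish the limits rather than to be efficient in small samples. For $n^{1+c}\le d\le n^{2+o(1)}$, the transition in $s$ is located only within a factor $\log n$. Dense models with $d=n^{1+o(1)}$ are not settled here.

## Appendix A. Proof of Theorem 2

The proof has four parts: two comparison lemmas, a construction for each of the two cases, and their combination.

Put $\delta=(1-\eta/2)\delta^*$ and fix constants
$$\delta L<\ell'<\ell<\tfrac12\log(1/\nu).$$
Write $[t]$ for $t$ truncated to the interval from $-\ell$ to $\ell$.

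Let $U$ consist of the first $m=\lceil d/L\rceil$ markers, and let $z=Z_j$ for some $j>m$. Choose $s_0<s$ of the first $m$ markers uniformly at random, and let $v$ be their indicator vector divided by $\sqrt{s_0}$. Set $u=v^\top U$ and $x=\delta z$. For $0<r\le1/2$ and $\sigma^2=1-r^2$, compare
$$\begin{aligned}
H_0&:\ Y=ru+\sigma\epsilon, &\Pr(C>y\mid Z)&=G_0(y,u),\\
H_1&:\ Y=x+ru+\sigma\epsilon, &\Pr(C>y\mid Z)&=G_1(y,z,u),
\end{aligned}$$
for $y<\tau_1:=\tau+1$. In both models, $C\le\tau_1$ and $C$ is independent of $Y$ given $Z$. Any $G_i$ that is nonincreasing in $y$ and lies between $\nu$ and $1$ gives a member of $\mathcal C(s)$.

Let $\mathbb P_0,\mathbb P_1$ be the laws of the sample, averaged over $v$. We will arrange that
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\to0. \tag{2}$$
With probability $1-O(1/n)$, all sampled values satisfy $|z|\le2\sqrt L$. We condition on this event, so that $z$ is truncated normal and $|x|\lesssim L^{-1/2}$. For other $z$, set $G_1=1$.

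Let $f_i,S_i$ be the conditional density and survival function of $Y$. The outcome $o=(\tilde Y,\Delta)$ has conditional density $p_i(o\mid z,u)$ given by
$$f_iG_i\quad\text{(death at }y),\qquad -S_i\,\partial_yG_i=-\partial_y(S_iG_i)-f_iG_i\quad\text{(censoring at }y), \tag{3}$$
together with atoms $1-(S_iG_i)(-\infty)$ at $-\infty$ and $(S_iG_i)(\tau_1-)$ at $\tau_1$. Our $G_i$ are Lipschitz in $y$, and derivatives are meant almost everywhere.

### A.1 Comparison of the two mixtures

Let $E_u$ average over $u\sim N(0,1)$, let $\bar p_i=E_up_i$, and let $h_l$ be the orthonormal Hermite polynomials. Define
$$I=\max_{i=0,1}E\int\frac{(p_i-\bar p_i)^2}{\bar p_i}\,do,\qquad \alpha_l=E_u\{(p_1-p_0)h_l(u)\},\qquad A_k=\sum_{l=0}^kE\int|\alpha_l|\,do.$$

**Lemma 1.** *Put $\Lambda=(s_0/m)e^{nI/s_0}$. Then*
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le nA_0+(e^{s_0\Lambda}-1)^{1/2}. \tag{4}$$
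*Moreover, for every $k\ge0$ and $\omega\ge2e\Lambda$,*
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le nA_k+n\sqrt{1+I}\,\big(\omega^{k+1}+3\cdot2^{-\omega s_0/2}\big)^{1/2}. \tag{5}$$

Bound (4) is the usual sparse-mixture calculation (Ingster et al., 2010). Bound (5) combines moment matching along a hidden direction (Diakonikolas et al., 2017) with an overlap estimate in the spirit of Reeves et al. (2019).

*Proof.* We use the identity
$$E\{h_l(v^\top U)h_{l'}(v'^\top U)\}=1\{l=l'\}\langle v,v'\rangle^l.$$
Consider at most $n$ observations, each following either $p_0$ or $p_1$, with a common $v$. Let $\mathbb Q$ be their law when each $p_i$ is replaced by $\bar p_i$. Let $\mathcal L_v$ be the likelihood ratio with respect to $\mathbb Q$, and $\bar{\mathcal L}$ its average over $v$. Hermite expansion gives
$$E_{\mathbb Q}\mathcal L_v\mathcal L_{v'}\le(1+I\langle v,v'\rangle)^n\le e^{nI\langle v,v'\rangle}.$$
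For independent prior draws, $J=s_0\langle v,v'\rangle$ is the size of the intersection of the supports. Hence
$$\Pr(J=l)\,e^{nIl/s_0}\le\binom{s_0}{l}\Lambda^l. \tag{6}$$
Summing gives $E_{\mathbb Q}\bar{\mathcal L}^2\le e^{s_0\Lambda}$. Thus each $\mathbb P_i$ is within total variation $\frac12(e^{s_0\Lambda}-1)^{1/2}$ of its reference law. The two reference laws are within $nA_0$ of each other, which proves (4).

Now draw the observations from their mixture law, and draw $v,v'$ independently from the posterior. Splitting on the event $\bar{\mathcal L}<h$ and using (6), we obtain
$$\Pr(\langle v,v'\rangle>\omega)\le h+h^{-1}\sum_{l>\omega s_0}(es_0\Lambda/l)^l\le h+2h^{-1}2^{-\omega s_0}.$$
The choice $h=2^{-\omega s_0/2}$ gives
$$E\langle v,v'\rangle^{k+1}\le\omega^{k+1}+3\cdot2^{-\omega s_0/2}. \tag{7}$$

Pass from $\mathbb P_0$ to $\mathbb P_1$ by changing one observation at a time. In each step, the other $n-1$ observations have the same law before and after, and yield the same posterior $\pi$ for $v$. Given those observations, the density of the remaining one changes by
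$$\sum_{l\ge0}\alpha_l(o,z)\int h_l(v^\top U)\,\pi(dv).$$
The terms with $l\le k$ have total $L^1$ norm at most $A_k$. With $q=(\bar p_0+\bar p_1)/2$, the Cauchy–Schwarz inequality bounds the squared $L^1$ norm of the remainder by
$$\sum_{l>k}\Big(E\int\frac{\alpha_l^2}{q}\,do\Big)\iint\langle v,v'\rangle^l\,d\pi\,d\pi\le4(1+I)\iint\langle v,v'\rangle^{k+1}\,d\pi\,d\pi.$$
Here we used $\sum_l\alpha_l^2\le E_u(p_0^2+p_1^2)$. Average over the other observations, apply (7), and sum over the $n$ steps. ∎

**Lemma 2.** *Let $p^*$ be the outcome density under either model for $Y$, with censoring independent of $(Z,Y)$. Suppose that $p=\Theta p^*$ on a set $\mathcal O$ of outcomes, where $\Theta\ge c_0>0$ and $|\Theta-1|\le e(z)(1+|u|)$. Then*
$$E\int_{\mathcal O}\frac{(p-\bar p)^2}{\bar p}\,do\le B_0\{r^2+Ee(z)^2\},$$
*where $B_0$ depends only on $c_0$.*

*Proof.* Independent censoring cannot increase the $\chi^2$ divergence between $N(ru,\sigma^2)$ and $N(0,1)$, or between their common translates. Therefore
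$$\int (p^*)^2/\bar p^*\,do\le(1-r^4)^{-1/2}e^{r^2u^2/(1+r^2)}.$$
The right side has mean $1+r^2/\sigma^2$, and its product with $(1+|u|)^2$ has bounded mean. The claim follows from $\bar p\ge c_0\bar p^*$ and
$$E_u(p-\bar p)^2\le E_u(p-\bar p^*)^2\le2E_u(p^*-\bar p^*)^2+2E_u\{(\Theta-1)^2(p^*)^2\}.\qquad∎$$

### A.2 Construction of the censoring mechanism in case (A)

**Lemma 3.** *For fixed $r$ and $k$, there are admissible $G_0,G_1$ with $A_k=o(1/n)$ and $I\le B_0r^2+o(1)$. The constant $B_0$ does not depend on $r$ or $k$.*

*Proof.* Implied constants in this proof may depend on $r$ and $k$. Put
$$S(t,u)=\bar\Phi\Big(\frac{t-ru}{\sigma}\Big),\qquad f=-\partial_tS,\qquad t=y-x,\qquad \xi=\frac{u-rt}{\sigma}.$$
Then $S_0=S(y,u)$ and $S_1=S(t,u)$. Direct calculation gives
$$f(t,u)\phi(u)=\frac{\phi(t)\phi(\xi)}{\sigma},\qquad \frac{f(y,u)}{f(t,u)}=\exp\Big(-xt+\frac{xr\xi}{\sigma}-\frac{x^2}{2\sigma^2}\Big). \tag{8}$$
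With $\kappa=L^{-1/4}$ and $g(y,u)=e^{-r|y|}+e^{-|u-ry|}$, define
$$G_0=\sqrt\nu\,\exp\Big(-\kappa\int_{-\infty}^yg(y',u)\,dy'\Big),\qquad G_1=G_0\,e^{-[xu/r]}+w.$$
The correction $w$ will match moments among the patients at risk and among the deaths.

*The moment system.* Let $b_t(u)=(b^S,b^f)\in\mathbb R^{2k+2}$ have entries
$$b^S_l=u^lS(t,u)\phi(u),\qquad b^f_l=\xi^l\phi(\xi)/\sigma,\qquad 0\le l\le k,$$
and put $\Gamma_t=\int b_tb_t^\top du$. Gaussian decay gives
$$\|b^S\|\lesssim e^{-2|u|},\qquad \|\partial_tb^S\|\lesssim e^{-|t|-2|u|},\qquad \|b^f\|+\|\partial_tb^f\|\lesssim e^{-|u-rt|}. \tag{9}$$

The entries of $b_t$ are linearly independent. Indeed, if $q_1S+q_2f=0$ for polynomials $q_1,q_2$ in $u$, then letting $u\to\infty$ gives $q_1=0$, and hence $q_2=0$. So $\Gamma_t$ is positive definite, and it is continuous in $t$.

Its $ff$ block is constant. By (9), its off-diagonal blocks and its derivative are $O(e^{-r|t|})$. As $t\to-\infty$, its $SS$ block tends to the Gram matrix of the functions $u^l\phi(u)$, which is positive definite. Hence, uniformly for $t\le\tau+2$,
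$$\|\Gamma_t^{-1}\|\lesssim1,\qquad \|\partial_t\Gamma_t^{-1}\|+\|(\Gamma_t^{-1})^{Sf}\|\lesssim e^{-r|t|}. \tag{10}$$

*The correction.* Define $\rho=(\rho^S,\rho^f)$ by
$$\begin{aligned}
\rho^S_l&=\int u^lG_0(y,u)\big\{S(y,u)-S(t,u)e^{-[xu/r]}\big\}\phi(u)\,du,\\
\rho^f_l&=\int\xi^lG_0(y,rt+\sigma\xi)\big\{e^{-[xt]+xr\xi/\sigma-x^2/(2\sigma^2)}-e^{-[xt+x\sigma\xi/r]}\big\}\phi(\xi)\,d\xi,
\end{aligned}$$
and set $w=b_t^\top\Gamma_t^{-1}\rho$. Then $\int wb_t\,du=\rho$. By (8), every polynomial $q$ of degree at most $k$ satisfies
$$E_u(qS_1G_1)=E_u(qS_0G_0),\qquad E_u(qf_1G_1)=e^{xt-[xt]}E_u(qf_0G_0). \tag{11}$$

*Admissibility.* The expression in braces in $\rho^S$ is $O(|x|(1+|u|))$, and its $y$-derivative is $O(|x|(1+|u|)e^{-|y-ru|})$. Both $e^{-|y-ru|}$ and $g(y,u)$ are at most $2e^{-r|y|+|u|}$.

Truncation is 1-Lipschitz, so the expression in braces in $\rho^f$ and its $y$-derivative are both $O(|x|e^{|\xi|})$. The map $y\mapsto G_0(y,rt+\sigma\xi)$ has bounded derivative. It follows that
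$$\|\rho\|+\|\partial_y\rho^f\|\lesssim|x|,\qquad \|\partial_y\rho^S\|\lesssim|x|e^{-r|y|}.$$
With (9) and (10), the product rule gives
$$|w|\lesssim|x|,\qquad |\partial_yw|\lesssim|x|\,g(y,u).$$
Now $G_0\to\sqrt\nu$ uniformly, $e^\ell<\nu^{-1/2}$, and $|x|=o(\kappa)$. For large $n$, both $G_i$ therefore lie in a compact subinterval of $(\nu,1)$ that depends only on $\nu$ and $\ell$, and
$$\tfrac12\nu\kappa g\le-\partial_yG_i\le2\kappa g. \tag{12}$$
In particular, they are decreasing.

*The bound on $A_k$.* By (3) and (11), the coefficients $\alpha_l$ with $l\le k$ vanish at both atoms. They vanish for deaths unless $|xt|>\ell$. At a censoring time, they are the negatives of their values for a death at that time. Hence
$$A_k\le2\sum_{l\le k}\sum_{i=0}^1E_{H_i}\big\{|h_l(u)|\,1(|x(Y-x)|>\ell)\big\}.$$
Put $Y_0=ru+\sigma\epsilon$, which is standard normal and independent of $z$. Under either hypothesis, the event in this display implies $(1+2\delta)(z^2+Y_0^2)/2>\ell/\delta$. Its probability is thus $O(n^{-\ell'/(\delta L)})$. Since $\ell'/(\delta L)$ is a constant greater than one, Hölder's inequality gives $A_k=o(1/n)$.

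*The bound on $I$.* For deaths and atoms, apply Lemma 2 with the independent censoring survival function $\sqrt\nu$ on $(-\infty,\tau_1)$ and $e(z)=O(\kappa)$. For the remaining outcomes, (12) gives $\bar p_i\gtrsim\kappa e^{-r|y|}$ and $E_up_i^2\lesssim\kappa^2e^{-2r|y|}$. Their contribution to $I$ is $O(\kappa)$. ∎

### A.3 Construction of the censoring mechanism in case (B)

**Lemma 4.** *Suppose $r\to0$ and $\varepsilon:=1/(r\sqrt L)\to0$. There are admissible $G_0,G_1$, with $G_0$ depending only on $y$, such that $A_0=o(1/n)$ and $I\le(B_0+o(1))r^2$. The constant $B_0$ depends only on $\nu$ and $\ell$.*

*Proof.* Implied constants here do not depend on $r$. Put $\zeta=x/r$, so that $|\zeta|\lesssim\varepsilon$, and put $u'=u+\zeta$. Under $H_1$ we have $Y=ru'+\sigma\epsilon$. Let
$$y_z=-\min\{\ell'/|x|,\,2\sqrt L\},\qquad \psi(u')=1\{0\le u'\le1\},$$
and define
$$G_0(y)=\sqrt\nu\,e^{-r\varepsilon^2(y+2\sqrt L)_+},\qquad G_1=G_0(y)\,e^{\zeta^2/2-[\zeta u']}\,\frac{1+\lambda(y)\psi(u')}{b(y)}.$$
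The functions $\lambda$ and $b$ also depend on $z$. We choose them below for $y\ge y_z$ and hold them constant for $y\le y_z$.

Set $R(u')=e^{\zeta u'-[\zeta u']}$, which equals one on the support of $\psi$ for large $n$. Then
$$G_1\,\phi(u)=G_0(y)\,\phi(u')\,\frac{R(u')+\lambda\psi(u')}{b}. \tag{13}$$

*Matching.* For $\xi\sim N(0,1)$, put $F(t)=ER(t+\sigma\xi)-1$ and $\Psi(t)=E\psi(t+\sigma\xi)$. Define
$$V(y)=\int_y^\infty F'(rt)\bar\Phi(t)\,dt,\qquad W(y)=\int_y^\infty\Psi'(rt)\bar\Phi(t)\,dt,$$
$$\lambda=-V/W,\qquad b=1+F(ry)+\lambda\Psi(ry).$$
For a standard normal $Y_0$, integration by parts gives
$$E\{F(rY_0)\mid Y_0>y\}-F(ry)=rV(y)/\bar\Phi(y), \tag{14}$$
and likewise for $\Psi$ and $W$.

If $u'$ is standard normal and $Y_0=ru'+\sigma\epsilon$, then $u'$ given $Y_0=y$ is $N(ry,\sigma^2)$. By (14) and the choice of $\lambda$, the function $R+\lambda(y)\psi$ has conditional mean $b(y)$ both given $Y_0=y$ and given $Y_0>y$. So (13) yields
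$$E_u(f_1G_1)=G_0(y)\phi(y),\qquad E_u(S_1G_1)=G_0(y)\bar\Phi(y),\qquad y\ge y_z. \tag{15}$$
These are also the values under $H_0$.

*Size of the correction.* We have $|R(u')-1|\le e^{|\zeta u'|}1\{|\zeta u'|>\ell\}$. Take $u'=rt+\sigma\xi$. If $y_z\le t\le0$, then $|\zeta rt|\le\ell'$, so the indicator is at most $|\zeta\xi|^3/(\ell-\ell')^3$. If $t>0$, bound it by $|\zeta u'|^3/\ell^3$. Differentiating the Gaussian kernel gives
$$|F^{(i)}(rt)|\lesssim|\zeta|^3e^{t_+},\qquad t\ge y_z,\quad i=0,1,2. \tag{16}$$

The functions $\Psi'$ and $\Psi''$ are bounded. Also, $\Psi'(t)\ge0$ for $t\le1/2$, and $\Psi'(t)\gtrsim1$ for $-1\le t\le1/4$. The range $t>1/(2r)$ contributes $o(1)$ to $W$. With $q(y)=\min(1+|y|,1/r)$, these facts and (14), (16) give
$$W(y)\gtrsim q(y),\qquad |V(y)|\lesssim|\zeta|^3q(y),\qquad y_z\le y\le\tau_1.$$
Thus $|\lambda|\lesssim|\zeta|^3$. For $|y|\ge1/r$, the quotient rule also gives $|\lambda'|\lesssim r|\zeta|^3$.

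For $|y|<1/r$, write
$$V'W-VW'=-\bar\Phi(y)\int_y^\infty\{F'(ry)\Psi'(rt)-\Psi'(ry)F'(rt)\}\bar\Phi(t)\,dt.$$
The expression in braces vanishes at $t=y$ and has $t$-derivative $O(r|\zeta|^3e^{t_+})$. The integral is therefore $O(r|\zeta|^3(1+|y|)^2)$. In both ranges we conclude that
$$|\lambda|+|b-1|\lesssim|\zeta|^3,\qquad |\lambda'|+|b'|\lesssim r|\zeta|^3.$$
Hence $G_1$ lies in a fixed compact subinterval of $(\nu,1)$. It is constant for $y\le-2\sqrt L$, and above that point
$$\partial_y\log G_1=-r\varepsilon^2\{1+O(|\zeta|)\}<0. \tag{17}$$

*The bound on $A_0$.* By (3) and (15), $\bar p_0=\bar p_1$ above $y_z$. Below $y_z$ we have $G_1=G_0(y)\Theta(u)$ for a bounded $\Theta$. By (15) at $y_z$,
$$|E_u\Theta-1|\lesssim\Phi(y_z)+\Phi(y_z-x)\lesssim\Phi(y_z),$$
where the last step uses $|xy_z|\le\ell'$. Given $z$, the two laws of $C$ restricted to $C\le y_z$ thus differ by $O(\Phi(y_z))$ in total variation. A death before $y_z$ also has probability $O(\Phi(y_z))$. Consequently
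$$A_0\lesssim E\Phi(y_z)\le\Pr(|\delta zY_0|>\ell')+\Phi(-2\sqrt L)\lesssim e^{-\ell'/\delta}+n^{-2}=o(1/n).$$

*The bound on $I$.* By the definition of $G_1$ and (17), Lemma 2 applies to all outcomes, with independent censoring $G_0$ and $e(z)=O(|\zeta|)$. Finally, $E\zeta^2\le\delta^2/r^2\lesssim r^2\varepsilon^4=o(r^2)$. ∎

### A.4 Combination of proof results

We may assume $c\le1$.

*Case (A).* Choose $0<\gamma\le1$ with $s\log d\ge2\gamma n$ for large $n$, and put $s_0=\lceil\gamma n/\log d\rceil=n^{1-o(1)}$. Lemma 3 gives
$$\Lambda\le nL\,d^{-1+2B_0r^2/\gamma}\le n^{-c/2}$$
for a sufficiently small fixed $r$. Apply (5) with $\omega=n^{-c/3}$ and a fixed $k>6/c$. This proves (2).

*Case (B).* Put $s_0=\min\{s-1,\lfloor n/(\sqrt L\log d)\rfloor\}$ and $r^2=\gamma s_0\log d/n$, with $\gamma>0$ fixed. Then $r\to0$ and $r^2L\to\infty$. Lemma 4 gives
$$s_0\Lambda\le n^2L\,d^{-1+2B_0\gamma}\to0$$
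for sufficiently small $\gamma$. Now (4) proves (2).

*Part (i).* The law $\mathbb P_0$ does not depend on the choice of $j>m$. Some such $j$ has
$$\mathbb P_0(j\in\hat S)\le N/(d-m)=N/d+o(1).$$
By (2), the same bound holds under $\mathbb P_1$ up to $o(1)$, and hence for at least one fixed $v$. For that law, $\theta_j=\delta/\sqrt{1+\delta^2}\ge(1-\eta)\delta^*$. Every other score is at most $r/\sqrt{s_0}=O(\sqrt{\log d/n})$.

*Part (ii).* Replacing $z$ by $-z$ gives a mixture with coefficient $-\delta$ that is also within $o(1)$ of $\mathbb P_0$. The mixtures with coefficients $\delta$ and $-\delta$ are therefore within $o(1)$ of each other.

In both, add $\delta z$ to $Y$ and to $C$. This applies the same map to the observed data, preserves conditional independence, and changes the coefficients to $2\delta$ and $0$. Condition (1) still holds when $|z|\le2\sqrt L$, because $\tau_1+\delta z\ge\tau$. For other $z$, reset $C=\tau$, at a cost of $O(1/n)$ in total variation. The scores are now $2\delta/\sqrt{1+4\delta^2}\ge2(1-\eta)\delta^*$ and $0$, which proves (ii). ∎

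## Appendix B. Proof of Theorem 1

Standardize $Y$, which does not change the procedure. The horizon becomes $\tau^\circ$, which is bounded uniformly over the class. Let $y^*$ be the time of the $(M+1)$th observed death, and put $H(y)=\Pr(\Delta=1,Y\le y)$.

By (1), $\nu\Phi(y)\le H(y)\le\Phi(y)$ for $y\le\tau^\circ$. By binomial concentration, with probability tending to one, $y^*$ exists and $p/2\le H(y^*)\le2p$. On this event $y^*<\tau^\circ$. Since $p=n^{-1/2+o(1)}$, we also have $a|y^*|=(1+o(1))L$.

Condition on $y^*$. The $M$ earliest deaths, in random order, are independent draws from the law given $A=\{\Delta=1,Y<y^*\}$. Put
$$\pi_j^\pm=\Pr(\pm Z_j>a\mid A),\qquad Q_j^\pm=\Pr(\pm Z_j>a\mid Y<y^*).$$
Condition (1) gives
$$\nu Q_j^\pm\le\pi_j^\pm\le Q_j^\pm/\nu,\qquad \nu\le\frac{\pi_j^-/\pi_j^+}{Q_j^-/Q_j^+}\le\frac1\nu. \tag{18}$$

Suppose $\theta_j\ge0$; the other sign is symmetric. Then $Q_j^+\le p\le Q_j^-$. For $z>a$ and $y<y^*$, the ratio of the bivariate normal densities at $(-z,y)$ and $(z,y)$ is $\exp\{2\theta_jz|y|/(1-\theta_j^2)\}$. Therefore
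$$\pi_j^-\ge\nu p,\qquad \pi_j^+\le p/\nu,\qquad \pi_j^-/\pi_j^+\ge\nu e^{(2-o(1))\theta_jL}. \tag{19}$$
Since $Mp\ge L\log d$, Bernstein's inequality gives, simultaneously for all $j$ and with probability tending to one,
$$|N_j^\pm-M\pi_j^\pm|\lesssim L^{-1/2}M(\pi_j^\pm+p). \tag{20}$$

*Selection.* If $\theta_j=0$, then $Q_j^\pm=p$. By (18) and (20), the larger count is at most $\nu^{-1}\{1+O(L^{-1/2})\}$ times the smaller, so $j$ is not selected. If $\theta_j\ge2(1+\eta)\delta^*$, then (19) gives $\pi_j^+\le\nu^{1+\eta}\pi_j^-$. By (20), $N_j^+\le(\nu^{1+\eta}+o(1))N_j^-$ and $N_j^->0$, so $j$ is selected.

*Screening.* Put $c_1=\nu(1-\nu^{\eta/2})/4$ and $\mathcal J=\{j:|\pi_j^+-\pi_j^-|>c_1p\}$. If $\theta_j\ge(1+\eta)\delta^*$, then (19) gives $\pi_j^+\le\nu^{\eta/2}\pi_j^-$. Thus $j\in\mathcal J$, and (20) gives $|N_j^+-N_j^-|\ge3c_1Mp$. If $j\notin\mathcal J$, both $\pi_j^\pm$ are $O(p)$, and (20) gives $|N_j^+-N_j^-|\le2c_1Mp$.

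It remains to bound $|\mathcal J|$. The variables $1\{Z_j>a\}-1\{Z_j<-a\}$ are orthogonal, with squared norm $2p$. Bessel's inequality, applied to $1_A$, yields
$$\sum_j(\pi_j^+-\pi_j^-)^2\le2p/\Pr(A)\le4.$$
Hence $|\mathcal J|\le4/(c_1p)^2=o(n/L)$. Every marker above the threshold belongs to $\mathcal J$ and outranks all markers outside it, so it is retained. ∎

## Appendix C. Proof of Theorem 3

Split the sample into two halves.

*Initial fit.* The parameter set for $\vartheta=(\mu,\beta,\sigma)$ has a $1/n$-net of size $e^{O(s\log d)}$. Maximize the censored-data likelihood of the first half over this net. The censoring distribution cancels from all likelihood ratios. Moving the true parameter to its nearest net point changes the sample law by $O(n^{-1/2})$ in total variation, so we may assume that it lies in the net.

Counting only deaths before $\tau$, the squared Hellinger distance for one observation is at least
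$$\nu\,E\int_{-\infty}^\tau\big(\sqrt{f_{\vartheta'}}-\sqrt{f_\vartheta}\big)^2dy\gtrsim\|\vartheta'-\vartheta\|^2.$$
To see the last inequality, rotate $\beta$ and $\beta'$ into a fixed plane. The parameters then range over a compact set of fixed dimension. The left side vanishes only when $\vartheta'=\vartheta$. Its quadratic term there is positive definite, because the score functions are linearly independent on $\{y<\tau\}$.

By Markov's inequality for the square root of the likelihood ratio, a given $\vartheta'$ has likelihood at least that of $\vartheta$ with probability at most $e^{-c_2n\|\vartheta'-\vartheta\|^2}$, for a constant $c_2>0$. A union bound gives, for every $s$ and with probability tending to one,
$$\|\hat\vartheta-\vartheta\|\lesssim e_n:=\sqrt{s\log d/n}.$$

*Residual test.* For marker $j$ and a patient in the second half, let $\hat S_j,\hat f_j$ be the normal survival function and density with mean $\hat\mu+\sum_{l\ne j}\hat\beta_lZ_l$ and standard deviation $\hat\sigma$. The residual
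$$R_j=\Delta\,1\{\tilde Y<\tau\}\,\hat S_j(\tilde Y)-\{1-\hat S_j(\tilde Y\wedge\tau)\}$$
has absolute value at most one. With $f,S$ the true conditional density and survival function,
$$E(R_j\mid Z)=\int_{-\infty}^\tau\Pr(C\ge y\mid Z)\,(\hat S_jf-\hat f_jS)\,dy.$$

Replace $\hat S_j,\hat f_j$ by the functions $S_j,f_j$ with mean $m_j=\mu+\sum_{l\ne j}\beta_lZ_l$ and standard deviation $\sigma$. Normal densities are $L^1$-Lipschitz in these parameters, so this changes $E(R_j\mid Z_j)$ by $O(e_n)$.

The new integrand vanishes if $x=\beta_jZ_j$ is zero. Otherwise it has the sign of $-x$, because the normal hazard is increasing. For independent $Y'\sim N(m_j,\sigma^2)$ and $Y''\sim N(m_j+x,\sigma^2)$,
$$\int_{-\infty}^\tau(f_jS-S_jf)\,dy=\Pr(Y'<Y''\wedge\tau)-\Pr(Y''<Y'\wedge\tau).$$
This is increasing in $x$, with derivative at least $\int_{-\infty}^\tau f_jf\,dy$. That lower bound is bounded away from zero when $|x|\le1$ and $|m_j|\le2K$. The event $|m_j|\le2K$ is independent of $Z_j$ and has probability at least $1/2$.

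By (1), the mean $D_j=E(R_j\mid Z_j>\sqrt L)$ therefore satisfies, for some constant $c_3>0$,
$$D_j=O(e_n)\quad\text{if }\beta_j=0,\qquad |D_j|\ge c_3\min(|\beta_j|\sqrt L,1)-O(e_n)\quad\text{in general}.$$

With probability tending to one, every marker has $n^{1/2-o(1)}$ second-half patients with $Z_j>\sqrt L$. By Hoeffding's inequality, their average residuals estimate all the $D_j$ within $n^{-1/5}$. Select $j$ when the absolute average exceeds a large constant times $e_n+n^{-1/5}$. Since $|\theta_j|\asymp|\beta_j|$, this selects at level
$$O\big((e_n+n^{-1/5})/\sqrt L\big),$$
which is $o(1/L)$ when $s/s^*\to0$. With probability tending to one, at most $s=o(d)$ markers are selected, so the procedure also screens. ∎
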